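# A sharp threshold for heterogeneity-free confidence intervals in federated learning with anonymous clients

Claude

*Autonomous unpublished manuscript*

**Public summary**

■ With anonymous clients, data heterogeneity can be removed from a confidence interval exactly when the participation rate times the number of local iterations exceeds one.

■ At or below this threshold, plain averaging has the minimax asymptotic variance up to a factor $1+12/N$.

■ Above it, an online plug-in interval removes the heterogeneity. Unequal numbers of local iterations can lower the work required.

**Abstract:** Under partial participation, differences between clients widen federated confidence intervals. The usual remedies recognize returning clients or store information on them. We determine when the widening can be avoided without either device. Suppose that $K=\nu N$ of $N$ clients take part in each of $T$ rounds, each using $E\geqslant2$ fresh samples of variance at most $\sigma^2$. If $\nu E>1$, the population mean has a confidence interval of length $\mathrm{poly}(N)\,\sigma/\sqrt{ET}$, however different the clients are. If $\nu E\leqslant1$, no method improves the worst-case asymptotic variance of plain averaging by more than a factor $1+12/N$. In that case the optimal length under unrestricted heterogeneity has order $\sigma T^{-1/2+1/(4\lceil KE/2\rceil)}$. We find the optimal order for all client-specific iteration numbers $E_i\geqslant2$. Above the threshold, we also give an online plug-in interval for smooth federated optimization.

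**Keywords:** federated learning; confidence interval; number of local iterations; partial participation; minimax lower bound

## 1 Introduction

A federated system with $N\geqslant2$ equally weighted clients seeks the minimizer $\theta^*$ of

$$R(\theta)=\frac1N\sum_{i=1}^NR_i(\theta),\qquad R_i(\theta)=\mathbb E_{z\sim\rho_i}l(\theta;z).$$

In each round, a uniformly random set of $K=\nu N$ clients participates. Client $i$ then performs $E_i$ local iterations on newly arrived data. Federated averaging (FedAvg)[1] and its normalized version[2] are the standard algorithms. Li et al.[3] developed online inference for local stochastic gradient descent, and Levin et al.[4] recently obtained Gaussian approximations and bootstrap intervals for federated linear stochastic approximation.

Wang, Cui, and Xu[5] studied inference under partial participation and unequal $E_i$. The asymptotic covariance in their Theorem 2 is inversely proportional to $\nu$ and has no term for data heterogeneity. Consider the loss $(\theta-z)^2/2$ with $E_i=E$, variance $\sigma^2$ within clients, and variance $\tau^2$ between client means. Their formula gives $\sigma^2/(KE)$, whereas the average of one round's data has variance

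$$V_{\rm avg}=\frac{\sigma^2}{KE}+\frac{N-K}{K(N-1)}\,\tau^2. \tag{1}$$

The second term is missing from that theorem. For example, with noiseless clients and $E=1$, the stated covariance is zero. The algorithm is then ordinary averaged stochastic approximation, whose limiting variance is the second term of Eq. (1)[6].

The goal of a heterogeneity-free interval remains natural. A server that knows client identities attains $\sigma^2/(KE)$ by first averaging within each client. SCAFFOLD[7] and FedVARP[8] similarly keep information for each client. In cross-device learning, however, clients are commonly stateless and cannot be addressed individually[9]. We ask whether the goal can be met in this setting.

The closest work is that of Arjevani et al.[10], who minimize finite sums without observing indices. They round empirical frequencies to multiples of $1/N$, which relies on exact gradients. We borrow their idea of exploiting integer client counts. With noise, rounding leaves a bias, and the problem is whether that bias can be removed.

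A second related subject is learning mixtures from grouped observations. In general, identifying $N$ components with unknown weights takes $2N-1$ observations per group[11, 12], and nearby components can only be estimated slowly[13, 14]. Our lower bounds use moment matching, as this literature does. Our target is always identifiable, however, and the threshold is different. To our knowledge, the published guarantees for noisy anonymous clients all deteriorate with heterogeneity.

This paper makes three contributions.

First, we determine the optimal order of the interval length for every $N$, $K$, and $E_1,\dots,E_N\geqslant2$. For identical $E_i$, heterogeneity can be removed if and only if $\nu E>1$.

Second, we show that the transition is abrupt. When $\nu E\leqslant1$, at least a fraction $N/(N+12)$ of the second term in Eq. (1) is unavoidable, however small the noise is.

Third, we construct an online interval for $\theta^*$ above the threshold. Its asymptotic variance has a bound that does not involve the differences between local gradients.

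Section 2 gives the model and the estimator, Section 3 states the results, Section 4 evaluates them in an example, and Section 5 concludes. All proofs are in the Supporting information at the end.

## 2 Problem formulation

### 2.1 Anonymous reports

We begin with the basic task of estimating $\psi=N^{-1}\sum_i\mu_i$, where $\mu_i$ is the mean of a real observation $X^i$ at client $i$. This covers $\theta^*$ under squared loss, and also any coordinate of $\nabla R$ at a given point.

In each round, $K$ clients are drawn uniformly without replacement, independently of the past. A selected client $i$ produces a *report* of $E_i\geqslant2$ fresh independent copies of $X^i$. The server sees the $K$ reports in random order, without identities. It can therefore simulate any interactive protocol in which a message depends only on the broadcast and the sender's current samples. Our lower bounds apply to all such protocols.

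The length of a report is visible. Accordingly, let *class* $e$ consist of the clients with $E_i=e$, and let $N_e$ be its size, which the server knows. Write $E_{\min}=\min_iE_i$.

**Definition 1.** Class $e$ is *crowded* if $N_e\geqslant Ke$.

### 2.2 The estimator

We estimate the sum of the means in each class separately. Let $\sigma^2$ bound all variances, and put $\sigma_0=\sigma\sqrt{3N/E_{\min}}$.

Fix a class with $n=N_e$ clients. If $e>N+1$, replace each report by $N+1$ averages of $\lfloor e/(N+1)\rfloor$ observations, and use $N+1$ in place of $e$ below. Such a class is not crowded before or after this step. Every reported value now has variance at most $\sigma_0^2$.

**Separating the wide gaps.** Let $\mu_{(1)}\leqslant\dots\leqslant\mu_{(n)}$ be the means in the class. Knots $q_1\leqslant\dots\leqslant q_n$ are *good* if $|q_j-\mu_{(j)}|\leqslant5\sqrt N\sigma_0$ for all $j$.

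For a crowded class, set $m_e=\lceil Ke/2\rceil$ and $\lambda=T^{1/(4m_e)}$. Otherwise set $\lambda=1$. The gap $\Delta_j=q_{j+1}-q_j$ is *wide* if $\Delta_j\geqslant N^{43}\lambda\sigma_0$.

For a wide gap, let $\phi_j$ rise linearly from 0 to 1 over the middle third of $[q_j,q_{j+1}]$ and be constant on either side. With $r(x)=x-q_1-\sum_{j\text{ wide}}\Delta_j\phi_j(x)$, summing over the class gives

$$\sum_i\mu_i=nq_1+\sum_i\mathbb E\,r(X^i)+\sum_{j\text{ wide}}\Delta_js_j,\qquad s_j=\sum_i\mathbb E\,\phi_j(X^i). \tag{2}$$

The function $r$ closes all wide gaps, so its term can be estimated by averaging. The difficulty is to estimate $s_j$ with an error proportional to $1/\Delta_j$.

**Estimating moments.** Fix a wide gap $j$ and put $p_i=\mathbb E\phi_j(X^i)$. Let $b_a=0$ for odd $a$ and $b_a=1$ for even $a$, and define

$$\omega_k(x)=\prod_{a=1}^k(x-b_a),\qquad M_k=\sum_i\omega_k(p_i).$$

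Then $M_1=s_j$. For $k\geqslant2$, the polynomial $\omega_k$ vanishes at 0 and 1, which permits much more accurate estimation of $M_k$.

One report only gives moments up to order $e$. However, the reports in a round come from distinct clients, and this gives moments up to order $Ke$. For $2\leqslant k\leqslant Ke$, split the factors of $\omega_k$ into $J=\lceil k/e\rceil\leqslant K$ consecutive blocks, all of length $e$ except possibly the last. Let $g_1,\dots,g_J$ be the products within the blocks. For nonempty $B\subset\{1,\dots,J\}$, set

$$D_B=\sum_{(i_l)_{l\in B}\text{ distinct}}\ \prod_{l\in B}g_l(p_{i_l}).$$

The classical moment–cumulant formula gives

$$M_k=\sum_{\pi}(-1)^{J-|\pi|}\frac{(|\pi|-1)!}{(J-1)!}\prod_{B\in\pi}D_B, \tag{3}$$

where $\pi$ runs over the partitions of $\{1,\dots,J\}$. To verify it, compute the coefficient of $t_1\cdots t_J$ in $\log\prod_i(1+\sum_lt_lg_l(p_i))$ once by summing logarithms and once by expanding the product first.

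A report yields an unbiased estimate of $g_l(p_i)$ when a different observation's value of $\phi_j$ is substituted into each factor. Sum the products of these estimates over tuples of distinct reports of the class in one round, and divide by $\binom K{|B|}/\binom N{|B|}$. This Horvitz–Thompson statistic[15] is unbiased for $D_B$. Let $\hat D_B$ be its average over rounds, and obtain $\hat M_k$ by substitution in Eq. (3).

**Solving for the first moment.** The first $n+1$ moments of $n$ numbers satisfy an algebraic relation. To write it conveniently, let

$$P_0(z)=z^j(z-1)^{n-j},\qquad \beta=\int_0^1P_0(x)\,\mathrm dx,\qquad L_k(z)=\int_z^\infty\frac{\mathrm dw}{\omega_{k+1}(w)}.$$

For $k\geqslant1$, the function $L_k$ is analytic off $[0,1]$ and is $O(z^{-k})$ at infinity. Define

$$F(y)=-\frac1{2\pi\mathrm i\beta}\oint P_0(z)\exp\Big(-\sum_{k=1}^{n+1}y_kL_k(z)\Big)\mathrm dz, \tag{4}$$

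where the contour circles $[0,1]$ once counterclockwise. Expansion at infinity shows that $F$ is a real polynomial.

If the class is not crowded, then $n+1\leqslant Ke$, so all the required moments are available. We put

$$\hat s_j=n-j+\big(\text{the real root of }F(\,\cdot\,,\hat M_2,\dots,\hat M_{n+1})\text{ nearest to }0\big). \tag{5}$$

For a crowded class, we use a truncated series instead:

$$\hat s_j=n-j-\sum_{a=1}^{m_e-1}(-1)^a\binom{2a}a\big(\hat M_{2a+1}-\tfrac12\hat M_{2a}\big). \tag{6}$$

**Algorithm 1.** Moment-corrected averaging

> **Input:** $K$, the class sizes, $\sigma$, $T$, and the level $\alpha$.
>
> 1. Run $T_0=\lceil8N^2\log(6N/\alpha)\rceil$ rounds. For each class, let $\hat\Lambda(x)$ be the number of reports whose first value is at most $x$, divided by $\nu T_0$. Set $q_j=\inf\{x:\hat\Lambda(x)\geqslant j-1/2\}$.
> 2. Over the remaining rounds, maintain the averages $\hat D_B$. For each class, also maintain the average $\bar r$ of $\nu^{-1}\sum r(\text{first value})$, where the sum is over that round's reports from the class.
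> 3. Compute each $\hat s_j$ by Eq. (5) or (6).
>
> **Output:** $\hat\psi=N^{-1}\sum_{\text{classes}}\big(nq_1+\bar r+\sum_{j\text{ wide}}\Delta_j\hat s_j\big)$, or 0 if any step is undefined.

## 3 Theoretical results

The first assumption concerns mean estimation. The other two are used only in Section 3.2.

**Assumption 1.** The client distributions belong to the set $\mathcal P(\sigma,\tau)$ defined by $\operatorname{Var}X^i\leqslant\sigma^2$ for all $i$ and $N^{-1}\sum_i(\mu_i-\psi)^2\leqslant\tau^2$.

**Assumption 2.** The loss is twice differentiable in $\theta\in\mathbf R^d$, and differentiation commutes with expectation. At every client, $\nabla l$ and $\nabla^2l$ are square integrable at $\theta^*$ and are $L$-Lipschitz in $\theta$ in the mean-square norm. Each coordinate of $\nabla l(\theta^*;z)$ has variance at most $\sigma^2$ at every client, and $\boldsymbol H=\nabla^2R(\theta^*)$ is positive definite.

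**Assumption 3.** The broadcast parameter $\theta_t$ is determined before round $t$, and $\mathbb E\|\theta_t-\theta^*\|^2=O(t^{-\gamma})$ for some $\gamma\in(1/2,1)$.

Assumption 3 is the usual rate for stochastic approximation with step size proportional to $t^{-\gamma}$. It is also the conclusion of Theorem 1 in Ref. [5].

### 3.1 Statistical properties

Fix $\alpha\in(0,1/4]$. The optimal half-length of a confidence interval is

$$h_T(\sigma,\tau)=\inf\Big\{h:\text{ some estimator has }\inf_{\mathcal P(\sigma,\tau)}\mathbb P(|\hat\psi-\psi|\leqslant h)\geqslant1-\alpha\Big\}.$$

**Theorem 1.** Let $0<\sigma\leqslant\tau\leqslant\infty$. If a crowded class exists, let $m=\lceil Ke/2\rceil$ for the smallest crowded $e$. Define

$$r_T=\begin{cases}\sigma/\sqrt{E_{\min}T},&\text{if no class is crowded},\\[2pt] \min\{\tau,\ \sigma T^{1/(4m)}\}/\sqrt T,&\text{otherwise}.\end{cases}$$

There are a universal constant $a$, a constant $C_\alpha$ depending only on $\alpha$, and a constant $c_N>0$ depending only on $N$ such that, for all $T\geqslant C_\alpha N^3$,

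$$c_Nr_T\leqslant h_T(\sigma,\tau)\leqslant C_\alpha N^ar_T.$$

Algorithm 1 attains the upper bound without knowing $\tau$.

The proof gives $a=46$, which we have not tried to optimize.

**Corollary 1.** Let $E_i=E\geqslant2$, and fix $N$, $K$, and $E$. As $T\to\infty$,

$$h_T(\sigma,\infty)\asymp\begin{cases}\sigma T^{-1/2},&\nu E>1,\\ \sigma T^{-1/2+1/(4\lceil KE/2\rceil)},&\nu E\leqslant1.\end{cases}$$

For large $KE$ the two exponents are close, so one might expect heterogeneity to matter little just below the threshold. The next theorem shows that almost its whole effect remains. Let $z_{\alpha/2}$ be the upper $\alpha/2$ quantile of the standard normal distribution.

**Theorem 2.** Let $E_i=E\geqslant2$ and $\nu E\leqslant1$. For all $\sigma,\tau\in(0,\infty)$,

$$\liminf_{T\to\infty}T\,h_T(\sigma,\tau)^2\geqslant z_{\alpha/2}^2\left\{\frac{\sigma^2}{KE}+\frac N{N+12}\cdot\frac{N-K}{K(N-1)}\,\tau^2\right\}.$$

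The plain average is asymptotically normal with variance at most $V_{\rm avg}$. Theorems 1 and 2 therefore give an all-or-nothing transition. As $T\to\infty$ and then $\tau/\sigma\to\infty$, the ratio $Th_T^2/(z_{\alpha/2}^2V_{\rm avg})$ stays at least $N/(N+12)$ when $\nu E\leqslant1$, and tends to zero when $\nu E>1$.

Unequal iteration numbers can help, because they divide the clients into smaller classes. The values $2,\dots,M$ accommodate $\sum_{e=2}^M(Ke-1)\geqslant KM(M-1)/2$ clients without crowding. Thus suitably spread values $E_i\leqslant\lceil\sqrt{2/\nu}\rceil+1$ suffice, while a common value must exceed $1/\nu$.

### 3.2 Anonymous plug-in method

We return to federated optimization. Each selected client evaluates its $E_i$ sample gradients at the broadcast point $\theta_t$, and each gradient coordinate is treated as a report.

Given knots for each class and coordinate, let $Z_t$ collect the statistics of round $t$ in Step 2 of Algorithm 1. Let $\Psi$ map their average to the output in $\mathbf R^d$. When no class is crowded, neither $Z_t$ nor $\Psi$ depends on $T$.

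**Algorithm 2.** Anonymous plug-in method

> 1. Maintain the running means $\bar\theta_T$ and $\bar Z_T$, the sample covariance $\boldsymbol\Sigma_T$ of the $Z_t$, and the mean $\boldsymbol H_T$ of one sample Hessian per report.
> 2. Compute the Jacobian $\boldsymbol A_T$ of $\Psi$ at $\bar Z_T$.
>
> **Output:** $\hat\theta_T=\bar\theta_T-\boldsymbol H_T^{-1}\Psi(\bar Z_T)$ and $\boldsymbol V_T=\boldsymbol H_T^{-1}\boldsymbol A_T\boldsymbol\Sigma_T\boldsymbol A_T^\top\boldsymbol H_T^{-1}$.

The number of stored quantities does not grow with $T$, and the clients store nothing between rounds.

**Theorem 3.** Suppose that no class is crowded and that Assumptions 2 and 3 hold. Fix knots that are good for the gradients at $\theta^*$. Then

$$\sqrt T(\hat\theta_T-\theta^*)\xrightarrow{\rm d}\boldsymbol N_d(0,\boldsymbol V),\qquad \boldsymbol V_T\xrightarrow{\rm p}\boldsymbol V,\qquad \boldsymbol V\preceq\frac{C\,d\,N^{2a}\sigma^2}{E_{\min}}\boldsymbol H^{-2},$$

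where $C$ is universal. If $\boldsymbol V_{jj}>0$, the interval $\hat\theta_{T,j}\pm z_{\alpha/2}\sqrt{(\boldsymbol V_T)_{jj}/T}$ has limiting coverage $1-\alpha$.

Good knots can be obtained in a separate preliminary run. If Step 1 of Algorithm 1 is run for $T_0$ rounds at any point within $\sigma_0/L$ of $\theta^*$, it produces good knots with probability at least $1-2dN\exp(-T_0/(8N^2))$.

The bound on $\boldsymbol V$ does not involve the local gradients $\nabla R_i(\theta^*)$, which may be arbitrarily large.

## 4 Numerical illustration

Table 1 evaluates Corollary 1 for ten clients and the participation rates used in Ref. [5]. Its entries are exact values, not simulation results.

**Table 1.** The exponent $b$ in $h_T(\sigma,\infty)\asymp\sigma T^{-b}$ for $N=10$.

| $\nu$ | $E=2$ | $E=3$ | $E=4$ | $E=5$ | $E=6$ |
|---|---|---|---|---|---|
| 0.2 | 3/8 | 5/12 | 7/16 | 9/20 | 1/2 |
| 0.3 | 5/12 | 9/20 | 1/2 | 1/2 | 1/2 |
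| 0.4 | 7/16 | 1/2 | 1/2 | 1/2 | 1/2 |
| 0.5 | 9/20 | 1/2 | 1/2 | 1/2 | 1/2 |

At $\nu=0.2$, the balanced choice $E_i=4$ is crowded. The profile $(3,3,3,4,4,4,4,5,5,5)$ has the same average work and no crowded class, so its exponent is $1/2$.

## 5 Conclusions

With anonymous, stateless clients and $E_i\geqslant2$, a root-$T$ interval free of data heterogeneity exists exactly when $N_e<Ke$ for every $e$. For identical iteration numbers, this condition is $\nu E>1$, and plain averaging is nearly minimax whenever it fails.

Our upper bound is polynomial in $N$, but its degree is too large for the stated tuning to be practical. The optimal dependence on $N$ above the threshold remains open, as does the case of nonuniform participation.

## Supporting information

### S1 The moment equation

Write $|y|_*=\sum_kN^{3k}|y_k|$ and $\mathcal Y=\{y:|y|_*\leqslant N^{-8}\}$. Put $\kappa=\sum_{k\geqslant2}N^{3k}|\hat M_k-M_k|$, summed over the moments used in Eq. (5) or (6).

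**Lemma 1.**

(a) For every $p\in[0,1]^n$, the vector $y=(M_1-(n-j),M_2,\dots,M_{n+1})$ satisfies $F(y)=0$.

(b) On $\mathcal Y$, we have $\partial_1F\geqslant1/2$ and $|\partial_kF|\leqslant2N^{3k+3}$.

(c) If the vector in (a) has $|y|_*\leqslant N^{-8}/2$ and $\kappa\leqslant N^{-18}$, then Eq. (5) satisfies $|\hat s_j-s_j|\leqslant4N^3\kappa$.

**Proof.** (a) Telescoping gives Newton's expansion

$$\frac1{z-x}=\sum_{k=0}^{n+1}\frac{\omega_k(x)}{\omega_{k+1}(z)}+\frac{\omega_{n+2}(x)}{\omega_{n+2}(z)(z-x)}.$$

Let $P(z)=\prod_i(z-p_i)$. Sum over $x=p_i$, subtract $n/z$, and integrate to infinity. This gives

$$\log\frac{P(z)}{z^n}=-\sum_{k=1}^{n+1}M_kL_k(z)+O(z^{-n-2}).$$

Since $\exp(-L_1(z))=1-1/z$, the integrand in Eq. (4) equals $P(z)+O(z^{-2})$. Its integral is therefore zero.

(b) We have $L_1(z)=\int_0^1(z-x)^{-1}\mathrm dx$, so Cauchy's formula gives $\partial_1F(0)=1$. Take as contour the ellipse $|z|+|z-1|=1+1/N$, whose length is at most $3\pi/2$. On it, the binomial theorem gives

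$$|P_0(z)|\leqslant(1+1/N)^n\Big/\binom nj\leqslant3(n+1)|\beta|.$$

Hence $(2\pi|\beta|)^{-1}\oint|P_0||\mathrm dz|\leqslant N^3$.

On the ellipse, both $|z|$ and $|z-1|$ are at least $1/(2N)$. Integrating vertically away from the real axis yields

$$|L_k(z)|\leqslant\int_0^\infty\big((2N)^{-2}+t^2\big)^{-(k+1)/2}\mathrm dt\leqslant\frac\pi2(2N)^k\leqslant N^{3k}.$$

For $y\in\mathcal Y$, the exponential in Eq. (4) thus differs from 1 by at most $2N^{-8}$. Differentiating under the integral gives $|\partial_1F-1|\leqslant2N^{-2}\leqslant1/2$ and $|\partial_kF|\leqslant2N^{3k+3}$.

(c) Let $f(v)=F(v,\hat M_2,\dots,\hat M_{n+1})$. For $|v-y_1|\leqslant4N^3\kappa$, its argument lies in $\mathcal Y$, because $\kappa+4N^6\kappa\leqslant N^{-8}/2$. By (a) and (b), $|f(y_1)|\leqslant2N^3\kappa$, so $f$ has a root in this range. The values of $v$ for which the argument lies in $\mathcal Y$ form an interval symmetric about zero, and $f$ is strictly increasing there. This root is therefore the one nearest to zero. ∎

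### S2 Upper bound in Theorem 1

**Step 1: the knots.** For one class, let $\Lambda(x)=\sum_i\mathbb P(X^i\leqslant x)$. Chebyshev's inequality gives

$$\Lambda(\mu_{(j)}-2\sqrt N\sigma_0)\leqslant j-\tfrac34,\qquad\Lambda(\mu_{(j)}+2\sqrt N\sigma_0)\geqslant j-\tfrac14.$$

The estimate $\hat\Lambda(x)$ averages $T_0$ independent variables in $[0,N]$ with mean $\Lambda(x)$. By Hoeffding's inequality, all knots of all classes satisfy

$$|q_j-\mu_{(j)}|\leqslant2\sqrt N\sigma_0 \tag{7}$$

except with probability $2N\exp(-T_0/(8N^2))\leqslant\alpha/3$. From now on, fix any good knots. At least $T/2$ rounds remain.

**Step 2: the moments.** For a wide gap $j$, put $\varepsilon=16\sigma_0^2/\Delta_j^2$, so that $\sqrt\varepsilon\leqslant N^{-41}$. The lowest $j$ means lie at least $\Delta_j/4$ below the rising part of $\phi_j$, and the others lie at least that far above it. Hence $\mathbb P(\phi_j(X^i)\neq0)\leqslant\varepsilon$ for the former clients, and $\mathbb P(\phi_j(X^i)\neq1)\leqslant\varepsilon$ for the latter.

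Fix $k$, and let $v_l$ be half the length of block $l$, rounded down. This block has at least $v_l$ factors $x$ and at least $v_l$ factors $x-1$. Its estimate therefore has second moment at most $\varepsilon^{v_l}$ at every client.

Put $v_B=\sum_{l\in B}v_l$. There are at most $N^{|B|}$ tuples in $D_B$, and each is selected with probability at least $N^{-|B|}$. By Minkowski's inequality, the one-round estimate of $D_B$ has $L_2$ norm at most $N^{3|B|/2}\varepsilon^{v_B/2}$.

Let $w_B=N^{3|B|}\varepsilon^{v_B/2}$ and $u=\sqrt{12/(\alpha T)}\leqslant1$. Then $|D_B|\leqslant w_B$ and

$$\mathbb P(|\hat D_B-D_B|>uw_B)\leqslant\frac{2N^{-3|B|}}{Tu^2}.$$

We have $\sum_BN^{-3|B|}\leqslant2N^{-2}$, and there are at most $N^2$ pairs of a gap and an order $k$. Thus all the bounds $|\hat D_B-D_B|\leqslant uw_B$ hold together, except with probability $\alpha/3$.

Let $v=\sum_lv_l$. Eq. (3) has at most $N^J$ terms, with coefficients of absolute value at most 1. Since $(1+u)^J-1\leqslant2^Ju$, we obtain

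$$|\hat M_k-M_k|\leqslant uN^{5J}\varepsilon^{v/2}.$$

Only the last block can have length one. Hence $v\geqslant1$, $J\leqslant2v$, and $k\leqslant3v+1\leqslant4v$. It follows that $N^{3k}|\hat M_k-M_k|\leqslant u(N^{22}\sqrt\varepsilon)^v$, and so

$$\kappa\leqslant uN^{23}\sqrt\varepsilon\leqslant N^{-18}. \tag{8}$$

**Step 3: the wide gaps.** Suppose first that the class is not crowded. The vector in Lemma 1(a) has $|y_1|\leqslant N\varepsilon$ and $|y_k|\leqslant N\varepsilon^{\lfloor k/2\rfloor}$ for $k\geqslant2$. Hence $|y|_*\leqslant2N^{11}\varepsilon\leqslant N^{-8}/2$. Lemma 1(c) and Eq. (8) give

$$\Delta_j|\hat s_j-s_j|\leqslant16N^{26}u\sigma_0. \tag{9}$$

Now suppose that the class is crowded. The binomial series for $(1-4x(1-x))^{-1/2}$ shows that, for $x\in[0,1]\setminus\{1/2\}$,

$$\mathbb I(x>\tfrac12)=x+\sum_{a\geqslant1}(-1)^a\binom{2a}a\big(\omega_{2a+1}(x)-\tfrac12\omega_{2a}(x)\big).$$

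At $x=p_i$, the terms with $a\geqslant m_e$ sum to at most $(4\varepsilon)^{m_e}$ in absolute value. Summing over $i$ gives $|\hat s_j-s_j|\leqslant\kappa+N(4\varepsilon)^{m_e}$. Thus Eq. (9) holds with the additional term

$$8N\sigma_0\Big(\frac{8\sigma_0}{\Delta_j}\Big)^{2m_e-1}\leqslant\frac{8N\lambda\sigma_0}{\sqrt T}=\frac{8N\min\{\Delta_j,\lambda\sigma_0\}}{\sqrt T}. \tag{10}$$

**Step 4: the remainder.** Put $\rho=\sqrt T\,r_T$, and let $C$ denote universal constants. We have $\sigma_0\leqslant\sqrt{3N}\rho$, and every gap satisfies $\Delta_j\leqslant2\sqrt N\tau+10\sqrt N\sigma_0\leqslant CN\tau$. Since $m_e\geqslant m$ in every crowded class, all gaps satisfy

$$\min\{\Delta_j,\lambda\sigma_0\}\leqslant CN\rho.$$

The function $r$ is 2-Lipschitz. At a knot, it equals the total length of the preceding gaps that are not wide. Every mean is within $5\sqrt N\sigma_0$ of a knot, so $r(X^i)$ has $L_2$ norm at most $CN^{45}\rho$.

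The one-round remainder statistic, summed over classes, therefore has $L_2$ norm at most $CN^{46.5}\rho$. By Chebyshev's inequality, its average has error at most $C_\alpha N^{46.5}r_T$, except with probability $\alpha/3$. Add the errors in Eqs. (9) and (10) over at most $N$ gaps, use Eq. (2), and divide by $N$. This proves $|\hat\psi-\psi|\leqslant C_\alpha N^{46}r_T$ with probability at least $1-\alpha$. ∎

### S3 Lower bound in Theorem 1

We construct $N_e$ actual clients whose reports behave as though a fraction $\delta$ of one client had moved from the value 0 to the value 1.

Give the clients of class $e$ Bernoulli data with probabilities $p_i$, and draw $K$ of them. A sufficient statistic is the pattern $c=(c_0,\dots,c_e)$, where $c_k$ counts the reports containing $k$ ones. Its probability is $g(c)/\binom{N_e}K$, where $g(c)$ is the coefficient of $\prod_ky_k^{c_k}$ in

$$G(y)=\prod_i\Big(1+\sum_{k=0}^ey_k\binom ekp_i^k(1-p_i)^{e-k}\Big).$$

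**Lemma 2.** Let class $e$ be crowded, $m=\lceil Ke/2\rceil$, and $0<\eta\leqslant1/(4N^2)$. For $|\delta|<(\eta/64)^m$, there are probabilities $p_i(\delta)$ with the following properties.

(a) Exactly $\lceil N_e/2\rceil$ of them lie in $[0,N\eta]$, and the others lie in $[1-N\eta,1]$. Moreover, $\sum_ip_i(\delta)=\sum_ip_i(0)+\delta$.

(b) $G_\delta(y)$ and $G_0(y)(1+y_e)^\delta(1+y_0)^{-\delta}$ agree up to total degree $K$.

(c) Every pattern has $g_0(c)>0$ and $|g_\delta(c)/g_0(c)-1|\leqslant C_N|\delta|$, where $C_N$ depends only on $N$.

**Proof.** Put $n=Ke\leqslant N_e$. Let $P$ be the monic polynomial with roots $\eta,2\eta,\dots,m\eta$ and $1-\eta,\dots,1-(n-m)\eta$. Let $P_\delta$ be the polynomial part of the expansion of $P(x)(1-1/x)^\delta$ at infinity.

The absolute coefficients of $P$ sum to at most $2^n$, and $|\binom\delta k|\leqslant|\delta|$ for $k\geqslant1$. Hence, on $[0,1]$,

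$$|P_\delta-P|\leqslant n2^n|\delta|\leqslant16^m|\delta|<(\eta/4)^m.$$

At distance $\eta/2$ on either side of each root, $P$ has opposite signs and absolute value at least $(\eta/4)^m$. So $P_\delta$ has one root within $\eta/2$ of each root of $P$. Use these roots for $n$ clients, and fix the other probabilities at 0 or 1 to obtain the counts in (a).

We have $P_\delta(x)/P(x)=(1-1/x)^\delta(1+O(x^{-n-1}))$. Taking logarithms shows that each power sum of order $1,\dots,n$ increases by exactly $\delta$. Therefore

$$\sum_if(p_i(\delta))-\sum_if(p_i(0))=\delta\,(f(1)-f(0))\qquad\text{whenever }\deg f\leqslant Ke. \tag{11}$$

This completes (a). Every coefficient of $\log G$ of total degree at most $K$ has the form $\sum_if(p_i)$ with $\deg f\leqslant Ke$. Eq. (11) then gives (b).

For (c), positivity holds because at least $K$ probabilities lie in $(0,1)$. Since $e\geqslant2$, both $m$ and $n-m$ are at least $K$. Thus at least $K$ clients produce an all-zero report with probability at least $1/2$, and likewise for all-one reports. Any assignment of fewer than $K$ reports to distinct clients can therefore be extended by an unused client of either kind.

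It follows that lowering $c_0$ or $c_e$ by one multiplies a coefficient $g_0(c)$ of degree at most $K$ by at most $2K$. Expanding the product in (b) proves (c) with the constant $(K+1)^2(2K)^K$. ∎

**Proof of the lower bound.** If two instances have observation laws within total variation distance $1/3$, then $h_T$ is at least half the difference of their targets. Otherwise, their coverage events would be disjoint and the distance would be at least $1-2\alpha\geqslant1/2$.

Suppose that no class is crowded. Give one client with $E_i=E_{\min}$ normal data of variance $\sigma^2$ and mean either 0 or $\sigma/(3\sqrt{E_{\min}T})$. Set all other data to zero. The Kullback–Leibler divergence is at most $1/18$, so Pinsker's inequality gives $h_T\geqslant r_T/(6N)$.

Otherwise, apply Lemma 2 to the smallest crowded $e$, with

$$\eta=\frac{T^{-1/(2m)}}{4N^2},\qquad\delta=\frac{c'_N}{\sqrt T},\qquad\Delta=\min\{\tau,\sigma T^{1/(4m)}\}.$$

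Here $c'_N>0$ is small enough for the lemma to apply. Multiply the Bernoulli data by $\Delta$, and set the data of the other classes to zero. All variances are at most $\Delta^2N\eta\leqslant\sigma^2$, and all means lie in $[0,\Delta]$. The instances at $0$ and $\delta$ thus belong to $\mathcal P(\sigma,\tau)$.

An actual round can be simulated from $K$ reports of class $e$ by discarding a hypergeometric number of them at random. By (c), the divergence over $T$ rounds is at most $TC_N^2\delta^2$. For small $c'_N$, the total variation distance is at most $1/3$. The targets differ by $\Delta\delta/N=c'_Nr_T/N$. ∎

### S4 Proof of Theorem 2

Use Lemma 2 with $e=E$, and put $N_-=\lceil N/2\rceil$ and $N_+=\lfloor N/2\rfloor$. Both are at least $K$. The pattern probabilities are polynomials in $\delta$ and are positive at zero. Let $I(\eta)$ be their Fisher information at zero.

By (c), the scores are bounded uniformly in $\eta$. As $\eta\to0$, the probability that some report contains both zeros and ones tends to zero, so such patterns contribute nothing in the limit. Also, $G_0\to(1+y_0)^{N_-}(1+y_e)^{N_+}$. By (b), $I(\eta)$ converges to the information $I_0>0$ of the family

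$$\mathbb P_\delta(U=u)=\binom{N_++\delta}u\binom{N_--\delta}{K-u}\Big/\binom NK,\qquad0\leqslant u\leqslant K.$$

These probabilities sum to one by Vandermonde's identity. Differentiating their logarithms twice gives

$$I_0=\mathbb E\sum_{x=Y_++1}^{N_+}\frac1{x^2}+\mathbb E\sum_{x=Y_-+1}^{N_-}\frac1{x^2},$$

where $Y_+=N_+-U$ and $Y_-=N_--(K-U)$ count the unselected clients of each kind.

Put $M=N-K\geqslant N/2$, and let $(Y,n)$ be either $(Y_+,N_+)$ or $(Y_-,N_-)$. Vandermonde's identity also gives

$$\mathbb E\frac1{Y+1}\leqslant\frac{N+1}{(n+1)(M+1)},\qquad\mathbb E\frac1{(Y+1)(Y+2)}\leqslant\frac{(N+1)(N+2)}{(n+1)(n+2)(M+1)(M+2)}.$$

For $x\geqslant1$, we have $x^{-2}\leqslant\frac1{x(x+1)}+\frac3{x(x+1)(x+2)}$. Both terms telescope, so

$$\mathbb E\sum_{x=Y+1}^n\frac1{x^2}\leqslant\frac K{(n+1)(M+1)}\left(1+\frac{3(N+M+3)}{2(n+2)(M+2)}\right)\leqslant\frac K{nM}\cdot\frac{N+12}{N+3}.$$

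Adding the two bounds and using $(N+3)/N\geqslant N/(N-1)$ yields

$$\frac1{N_-N_+I_0}\geqslant\frac N{N+12}\cdot\frac{N-K}{K(N-1)}. \tag{12}$$

Now fix $0<\sigma'<\sigma$ and $\Delta>0$ with $\Delta^2N_-N_+/N^2<\tau^2$. Let each observation be $\Delta$ times its Bernoulli variable plus an independent $\boldsymbol N(t,\sigma'^2)$ variable. For small fixed $\eta$, this family lies in $\mathcal P(\sigma,\tau)$.

Reveal both summands to the server, which can only help it. The resulting model in $(\delta,t)$ is differentiable in quadratic mean, with information $\operatorname{diag}(I(\eta),KE/\sigma'^2)$ at the origin. Its target is a constant plus $\Delta\delta/N+t$, so its Cramér–Rao variance is

$$V=\frac{\sigma'^2}{KE}+\frac{\Delta^2}{N^2I(\eta)}.$$

We use the local asymptotic minimax theorem (Theorem 8.11 of Ref. [16]). It applies to independent replications of a model that is differentiable in quadratic mean with nonsingular information. For a differentiable target, every estimator sequence and every $x>0$ satisfy

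$$\liminf_{T\to\infty}\ \sup\ \mathbb P(\sqrt T|\hat\psi-\psi|>x)\geqslant\mathbb P(|\boldsymbol N(0,V)|>x),$$

where the supremum is over any neighborhood of the parameter. Hence $\liminf_TTh_T^2\geqslant z_{\alpha/2}^2V$. Let $\eta\to0$, then let $\sigma'\uparrow\sigma$ and $\Delta^2\uparrow N^2\tau^2/(N_-N_+)$. Eq. (12) finishes the proof. ∎

### S5 Proof of Theorem 3

Let $\zeta(\theta)$ be the mean of the round statistic when gradients are evaluated at $\theta$, and put $\zeta^*=\zeta(\theta^*)$. Let $Z_t^*$ use the clients and samples of round $t$, with gradients evaluated at $\theta^*$. The $Z_t^*$ are independent and identically distributed, with finite covariance $\boldsymbol\Sigma$.

The round statistic is a Lipschitz function of the reported gradients. Hence $\zeta$ is Lipschitz and

$$\mathbb E\|Z_t-Z_t^*\|^2=O(t^{-\gamma}). \tag{13}$$

At $\theta^*$, each vector $y$ of Lemma 1 lies in the interior of $\mathcal Y$, by Step 3 of Section S2. Lemma 1(b) and the implicit function theorem make $\Psi$ smooth near $\zeta^*$. Lemma 1(a), together with Eqs. (2) and (3), gives the exact identity

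$$\Psi(\zeta(\theta))=\nabla R(\theta)\qquad\text{for }\theta\text{ near }\theta^*.$$

In particular, $\Psi(\zeta^*)=0$. If $\boldsymbol A$ is the Jacobian of $\Psi$ at $\zeta^*$, expanding both sides gives

$$\boldsymbol A(\zeta(\theta)-\zeta^*)=\boldsymbol H(\theta-\theta^*)+O(\|\theta-\theta^*\|^2). \tag{14}$$

This extends to all $\theta$ because $\zeta$ is Lipschitz.

The variables $Z_t-\zeta(\theta_t)-(Z_t^*-\zeta^*)$ are martingale differences, and their average is $o_P(T^{-1/2})$ by Eq. (13). Moreover, $\bar Z_T-\zeta^*=O_P(T^{-\gamma/2})$. Since $\gamma>1/2$, a Taylor expansion and Eq. (14) give

$$\Psi(\bar Z_T)=\boldsymbol H(\bar\theta_T-\theta^*)+\frac1T\sum_{t=1}^T\boldsymbol A(Z_t^*-\zeta^*)+o_P(T^{-1/2}).$$

The same comparison with evaluations at $\theta^*$ gives $\boldsymbol H_T-\boldsymbol H=O_P(T^{-\gamma/2})$. Also, $\bar\theta_T-\theta^*=O_P(T^{-\gamma/2})$. Therefore

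$$\sqrt T(\hat\theta_T-\theta^*)=-\frac1{\sqrt T}\sum_{t=1}^T\boldsymbol H^{-1}\boldsymbol A(Z_t^*-\zeta^*)+o_P(1).$$

This proves asymptotic normality with $\boldsymbol V=\boldsymbol H^{-1}\boldsymbol A\boldsymbol\Sigma\boldsymbol A^\top\boldsymbol H^{-1}$. Eq. (13) and the law of large numbers give $\boldsymbol\Sigma_T\xrightarrow{\rm p}\boldsymbol\Sigma$, and hence $\boldsymbol V_T\xrightarrow{\rm p}\boldsymbol V$. Coverage follows from Slutsky's lemma.

To bound $\boldsymbol V$, apply Steps 2–4 of Section S2 to the reports at $\theta^*$, with $\alpha=1/4$. For large $T$, each coordinate of $\sqrt T\,\Psi(\bar Z_T^*)$ has absolute value at most $CN^a\sigma/\sqrt{E_{\min}}$ with probability at least $3/4$. Its limit is centered normal, so the limiting standard deviation obeys the same bound. Bounding $\boldsymbol A\boldsymbol\Sigma\boldsymbol A^\top$ by its trace times the identity gives the stated inequality.

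Finally, consider a point within $\sigma_0/L$ of $\theta^*$. There, each reported value has standard deviation at most $2\sigma_0$, and each ordered mean differs from its value at $\theta^*$ by at most $\sigma_0$. Apply Eq. (7) with $2\sigma_0$ in place of $\sigma_0$, and take a union bound over the $d$ coordinates. With the stated probability, every knot has error at most $4\sqrt N\sigma_0+\sigma_0\leqslant5\sqrt N\sigma_0$. ∎

## References

[1] McMahan B, Moore E, Ramage D, et al. Communication-efficient learning of deep networks from decentralized data. In: AISTATS, **2017**: 1273–1282.

[2] Wang J, Liu Q, Liang H, et al. Tackling the objective inconsistency problem in heterogeneous federated optimization. In: NeurIPS, **2020**: 7611–7623.

[3] Li X, Liang J, Chang X, et al. Statistical estimation and online inference via local SGD. In: COLT, **2022**: 1613–1661.

[4] Levin I, Shuklin M, Moulines E, et al. Gaussian approximation and multiplier bootstrap for federated linear stochastic approximation. arXiv: 2605.19629, **2026**.

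[5] Wang Y, Cui W Q, Xu J J. Online confidence interval estimation for federated heterogeneous optimization. *JUSTC*, **2023**, 53(11): 1103.

[6] Polyak B T, Juditsky A B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, **1992**, 30(4): 838–855.

[7] Karimireddy S P, Kale S, Mohri M, et al. SCAFFOLD: Stochastic controlled averaging for federated learning. In: ICML, **2020**: 5132–5143.

[8] Jhunjhunwala D, Sharma P, Nagarkatti A, et al. FedVARP: Tackling the variance due to partial client participation in federated learning. arXiv: 2207.14130, **2022**.

[9] Kairouz P, McMahan H B, Avent B, et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, **2021**, 14(1–2): 1–210.

[10] Arjevani Y, Daniely A, Jegelka S, et al. On the complexity of minimizing convex finite sums without using the indices of the individual functions. arXiv: 2002.03273, **2020**.

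[11] Rabani Y, Schulman L J, Swamy C. Learning mixtures of arbitrary distributions over large discrete domains. In: ITCS, **2014**.

[12] Vandermeulen R A, Scott C D. An operator theoretic approach to nonparametric mixture models. *The Annals of Statistics*, **2019**, 47(5): 2704–2733.

[13] Heinrich P, Kahn J. Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, **2018**, 46(6A): 2844–2870.

[14] Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, **2020**, 48(4): 1981–2007.

[15] Horvitz D G, Thompson D J. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, **1952**, 47: 663–685.

[16] van der Vaart A W. Asymptotic Statistics. Cambridge: Cambridge University Press, **1998**.
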